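# The Price of Minimum Slowdown in Coflow Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slowdown of a coflow is its completion time divided by the time it would need alone in the fabric. De Pellegrini et al. proposed to enforce fairness by bounding the slowdown, and observed that the tightest bound costs almost nothing in average coflow completion time (CCT). This paper determines what it costs in the worst case.

Consider $N$ equally weighted coflows, released together on an $M\times M$ switch with unit port capacities and divisible rates. As $\min\{N,M\}\to\infty$, imposing the minimum feasible slowdown multiplies the optimal average CCT by a worst-case factor of
$$(1+o(1))\,N\Big/\sqrt{\textstyle\sum_{i=1}^N\lceil i/M\rceil}.$$
Asymptotically, this is the square root of the number of coflows when $N\le M$, and of the number of ports when $N\gg M$. If the slowdown bound is relaxed by a factor $\beta>1$, the worst case over all $N$ and $M$ is exactly $\beta/(\beta-1)$. The main tool is a sharp bound on how late a set of coflow deadlines can first become infeasible.

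## I. Introduction

A coflow is a group of flows that is useful to an application only when all of them have been delivered [2]. Most coflow schedulers minimize the average CCT, and in doing so they may delay some coflows for a long time. De Pellegrini, Gupta, El Azouzi, Gueye, Richier and Leguay [1] control this effect with one parameter $E$: no coflow may take more than $E$ times its completion time in isolation. The smallest feasible value $E^*$ gives the fairest schedules.

*The cost of fairness.* The experiments of [1] suggest that this guarantee is nearly free. Their scheduler, which treats the bound as a soft constraint, matches the average CCT of Sincronia [4], which ignores fairness. Their approximation analysis, however, compares with the best schedule that obeys the same slowdown bound. It does not measure the loss caused by the bound itself.

On one link there is no such loss, since serving the shortest coflow first minimizes both objectives. This paper asks how large the loss can be on a switch.

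*Main contributions.* All results concern equally weighted coflows with a common release time, unit port capacities and divisible rates. Let
$$K=\frac{N^2}{\sum_{i=1}^N\lceil i/M\rceil}.$$

- The worst-case price of the constraint $E=E^*$ is $(1+o(1))\sqrt K$ as $\min\{N,M\}\to\infty$ (Thm. 1).
- Under the constraint $E=\beta E^*$, the price is of order $\min\{\sqrt K,\beta/(\beta-1)\}$. Its supremum over $N$ and $M$ is exactly $\beta/(\beta-1)$ (Thm. 2).
- Any schedule can be converted in polynomial time into one with slowdown $E^*$, at the cost of a factor $\sqrt K+O(K^{1/3})$ in average CCT (Thm. 4).

The leading constant comes from a statement about arbitrary deadlines (Thm. 3). Let $s_j$ be the isolation times, $C_j$ the completion times of any schedule, and $D_j$ an infeasible set of deadlines. Then the coflows due by time $4\sum_j s_jC_j/D_j$ are already infeasible, and 4 is the best constant.

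Sec. II reviews earlier work and Sec. III gives the model and an example. Sec. IV states the results on the price, and Sec. V the feasibility theorem. The algorithm is in Sec. VI and the matching batches are in Sec. VII. The longer proofs are in the Appendix.

## II. Related works

For the average CCT alone, Varys [3] gave a widely used heuristic and Sincronia [4] a 4-approximation based on priorities. With divisible rates, a randomized 2-approximation is known [5]. For unit packets, the factor 4 was lowered to $140/41$ in [6] and to $58/21$ in [7]. These results do not constrain the slowdown.

HUG [8] and Coflex [9] guarantee each coflow a minimum rate, and Utopia [10] bounds completion times relative to dominant resource fairness (DRF). The closest quantitative result is by Blue, Im and Lindermayr [11]. They show that, with $D$ resources, the worst-case ratio of DRF for total completion time is $\Theta(\sqrt D)$. That theorem concerns one policy, which need not attain $E^*$. For flows of volumes 1 and 2 on one link, DRF has slowdown 2 whereas $E^*=3/2$. Here the lower bounds apply to every schedule with the prescribed slowdown, the upper bound preserves $E^*$ exactly, and the leading constant is determined. The batches used for Thm. 2 set single-link jobs against wide jobs, a pattern that also underlies the lower bound of [11].

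The term *price of fairness* is used as in [12]. Combining two schedules to serve two objectives is a standard idea [13], [14], and the upper bound $\beta/(\beta-1)$ is an elementary instance of it.

The proof of Thm. 3 uses the extension of Galvin's list colouring theorem [15] by Borodin, Kostochka and Woodall [16]. Galvin's method was applied to coflows with release dates in [7]. The proof also builds a schedule backward from the last deadline, as in Smith's classical rule [17].

## III. Motivations

### A. System model

The fabric has $M$ ingress and $M$ egress ports of unit capacity. A flow has an ingress port, an egress port and a positive volume. A coflow is a nonempty finite set of flows, and a batch consists of $N$ coflows released at time 0. A *link* is an ingress–egress pair. Links are *parallel* if they share no port.

A schedule gives each flow a piecewise constant rate, with total rate at most 1 at every port. The *load* of a set of flows is the largest total volume that it places on a port. The load $s_j$ of coflow $j$ is its completion time in isolation, written $C_j^0$ in [1]. It is attained by sending each flow at rate (volume)$/s_j$.

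| Symbol | Meaning |
|---|---|
| $s_j$, $V_j$ | isolation time and total volume of coflow $j$ |
| $C_j$, $D_j$ | completion time and deadline of coflow $j$ |
| $E^*$ | minimum of $\max_j C_j/s_j$ over all schedules |
| $\mathrm{OPT}$ | optimal value of $\sum_j C_j$ |
| $\mathrm{OPT}(E)$ | the same, subject to $C_j\le Es_j$ for all $j$ |

Positive deadlines are *feasible* if some schedule meets all of them. This is tested by a linear program (LP) with one variable for each flow and each interval between consecutive deadlines. Stretching time is equivalent to scaling capacities. Hence $E^*$ is also given by an LP: it is the least port capacity that makes the deadlines $s_j$ feasible.

### B. Example

Place $k$ coflows on one shared link, each a single flow of volume 1. Add $a$ coflows with two flows each: one of volume $1+\eta$ on a private link, and one of volume $\eta/a$ on the shared link.

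Here $E^*=k$. To attain it, the first $k$ coflows must fill the shared link until time $k$, so $\mathrm{OPT}(E^*)\ge ak$. Sending the tiny flows first costs only $a+k(k+1)/2$ as $\eta\to0$. With $a\approx k^2/2$, the ratio is about $\sqrt{N/2}$.

This example uses only parallel links. On a switch, a flow can also be blocked alternately at its two ends, which will increase the price by a factor $\sqrt2$.

## IV. The price of slowdown constraints

**Definition 1.** For $\beta\ge1$, the price $\Pi_\beta(N,M)$ is the supremum of $\mathrm{OPT}(\beta E^*)/\mathrm{OPT}$ over all batches of at most $N$ coflows on an $M\times M$ fabric.

For real $x\ge0$, let $S_M(x)=\sum_{k\ge0}(x-kM)_+$, where $y_+=\max\{y,0\}$. For integer $x$ this equals $\sum_{i\le x}\lceil i/M\rceil$, so $K=N^2/S_M(N)$. On $[LM,(L+1)M]$ one has $S_M(x)=(L+1)(x-LM/2)$. Therefore
$$S_M(x)/x^2\ \text{ is nonincreasing.}\tag{1}$$
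It follows that $\min\{N,M\}\le K\le\min\{N,2M\}$. Also, $K=N$ if $N\le M$, and $K=2MN/(M+N)$ if $M$ divides $N$.

**Theorem 1.** *For all $N$ and $M$, $\Pi_1(N,M)\le\sqrt K+O(K^{1/3})$. As $\min\{N,M\}\to\infty$,*
$$\Pi_1(N,M)=(1+o(1))\sqrt K .$$

The upper bound is proved in Sec. VI and the lower bound in Sec. VII. The next theorem, proved in the Appendix, describes the effect of relaxing the constraint.

**Theorem 2.** *For every $\beta>1$, $\sup_{N,M}\Pi_\beta(N,M)=\beta/(\beta-1)$. Moreover, with absolute constants,*
$$\Pi_\beta(N,M)=\Theta\big(\min\{\sqrt K,\ \beta/(\beta-1)\}\big).$$

Reference [1] also considers generalized slowdowns $\phi_jC_j/s_j$, in particular with $\phi_j=V_j$. The square root does not extend to them.

**Proposition 1.** *For any positive weights $\phi_j$, imposing the minimum generalized slowdown costs a factor at most $N$. For $\phi_j=V_j$, the supremum of this factor is $N$, already when $M=2$.*

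*Proof.* Sort the coflows by the deadlines $D_j$ that the constraint imposes. Let $k$ be the last index with $D_k<s_1+\dots+s_k$, or 0 if there is none. Serve the first $k$ coflows by a feasible schedule, and then the others one at a time. All deadlines are met, and everything ends by time $\sum_j s_j\le\mathrm{OPT}$.

For the lower bound, take one coflow with unit flows on two parallel links. Add $N-1$ single flows of volume $\eta\le1/N$ on the first link. The minimum generalized slowdown is 2, and it forces the wide coflow to fill both links until time 1. The total is then at least $N$, whereas $\mathrm{OPT}\to1$ as $\eta\to0$. ∎

## V. The horizon of infeasibility

The first step is a condition for adding traffic to an existing schedule. It uses the following theorem [16]: *if every edge $vw$ of a bipartite multigraph has a list of at least $\max\{\deg v,\deg w\}$ colours, then the edges can be properly coloured from their lists.*

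**Lemma 1.** *Let a schedule send at most $A$ through each port during an interval $I$. Let new flows be given which would bring this amount to at most $B$ at each port. If $A+B\le|I|$, the new flows can be sent within $I$ without delaying any existing completion.*

*Proof.* By the Birkhoff–von Neumann theorem, each period of constant rates can be replaced by a sequence of matchings. Port $v$ is then busy in $I$ for a time $A_v\le A$, and its new volume is at most $B-A_v$. Both ends of a new flow $vw$ are free for a time at least
$$A+B-A_v-A_w\ge\max\{B-A_v,\ B-A_w\}.$$
Round the durations of the matchings up, and the new volumes down, to multiples of $\eta$. Regard slots of length $\eta$ as colours, and each new flow as parallel edges. The colouring theorem schedules the rounded flows. Letting $\eta\to0$ gives the claim by compactness. ∎

For infeasible deadlines, the *horizon* is the smallest $b$ such that the coflows with $D_j\le b$ are infeasible.

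**Theorem 3.** *Let infeasible deadlines $D_j$ have horizon $b$. Let $C_j$ be the completion times of any schedule of the batch. For $0\le\delta<1/12$,*
$$\sum_{j:\,D_j\le b}\frac{s_j\,(C_j-\delta^2b)_+}{D_j}\ \ge\ \Big(\frac14-3\delta\Big)b.\tag{2}$$
*In particular $b\le4\sum_js_jC_j/D_j$. The constant 4 cannot be decreased.*

The proof of (2) is in the Appendix, and tightness is shown in Sec. VII.

A weaker constant is easy to obtain. By Lemma 1, the coflows due by $b$ have load greater than $b/2$. Those with $C_j\le u$ have load at most $u$, so those with $C_j>u$ have total isolation time at least $b/2-u$. Integrating over $u\ge\delta^2b$ gives (2) with $1/8$ in place of $1/4$. This already suffices for the order of growth in Thm. 1.

On parallel links the load exceeds $b$, and the same argument gives the constant $1/2$.

## VI. Algorithmic solution

The algorithm tightens the slowdown deadlines as far as Thm. 3 allows, and then solves the feasibility LP.

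**Algorithm 1.** Input: a batch, a bound $E\ge E^*$, and the completion times $C_j$ of any schedule.

1. Set $\delta=1/(24\lceil K^{1/6}\rceil)$, $\mu=1/4-3\delta$ and $D_j=Es_j$.
2. Set $J=\{j:C_j>\delta^2D_j\}$ and $T=\frac1{\mu E}\sum_{j\in J}C_j$.
3. Set $D'_j=\min\{D_j,\ \max\{T,\ C_j/\delta^2\}\}$.
4. Return a schedule that meets the deadlines $D'_j$.

**Theorem 4.** *Algorithm 1 is well defined and, on rational input, runs in polynomial time. Its output has slowdown at most $E$ and total completion time at most*
$$\Big(\sqrt{\frac K{4\mu}}+\frac1{\delta^2}\Big)\sum_jC_j=\big(\sqrt K+O(K^{1/3})\big)\sum_jC_j .$$

### A. Correctness

Suppose that the deadlines $D'_j$ are infeasible, with horizon $b$. The deadlines $D_j$ are feasible, and $D'_j<T$ implies $D'_j=D_j$. Hence $b\ge T$.

A coflow with a positive term in (2) satisfies $D'_j\le b<C_j/\delta^2$. It therefore has $D'_j=D_j$ and belongs to $J$. Since $s_j/D_j=1/E$, Thm. 3 gives
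$$\mu b<\frac1E\sum_{j\in J}C_j=\mu T,$$
a contradiction. Thus the LP of step 4 has a solution. The slowdown bound holds because $D'_j\le D_j$.

### B. Approximation factor

If $T=0$, then $D'_j\le C_j/\delta^2$ for all $j$ and the bound follows. Otherwise, put $\omega_j=\min\{D_j/T,1\}$ and $a=\sum_{j\notin J}\omega_j$. Then
$$\sum_jD'_j\le aT+\delta^{-2}\sum_jC_j.\tag{3}$$

For each $j\notin J$, select $\omega_jT/E\le s_j$ units of its traffic on its most loaded port. The input schedule serves each selected job at rate at most 1, and all of them at total rate at most $M$. It therefore yields a preemptive schedule on $M$ identical machines. For total completion time on such machines, preemption does not help and shortest-first is optimal [18], [19].

Sort the weights as $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$, and let $n_\theta\le N$ count those exceeding $\theta$. By (1) and the Cauchy–Schwarz inequality,
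$$\frac ET\sum_{j\notin J}C_j\ge\sum_i\Big\lceil\frac iM\Big\rceil\omega_{(i)}=\int_0^1S_M(n_\theta)\,d\theta\ge\frac1K\int_0^1n_\theta^2\,d\theta\ge\frac{a^2}K .$$
Adding $\sum_{j\in J}C_j=\mu ET$ gives
$$\sum_jC_j\ge T\Big(\frac{a^2}{KE}+\mu E\Big)\ge2aT\sqrt{\frac\mu K}.$$
Together with (3), this proves Thm. 4. ∎

An optimal input schedule gives the upper bound of Thm. 1. A 4-approximate input [4] gives a polynomial-time scheduler with slowdown exactly $E^*$ and total completion time at most $(4\sqrt K+O(K^{1/3}))\,\mathrm{OPT}$.

On parallel links one may use $\mu=1/2-3\delta$, and the price is at most $(1+o(1))\sqrt{K/2}$. The example of Sec. III is therefore asymptotically the worst one on parallel links.

## VII. Worst-case batches

### A. Two interlocking trees

Fix $n\ge2$, and call $[t-1,t]$ slot $t$. Define ingress ports of types $P_k$ and egress ports of types $Q_k$ recursively. Each child is a new port, joined to its parent by a flow of volume 1. A port of type $Q_0$ has no children. For $k\ge1$, the children are as follows.

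| Parent | Child | Deadline | Class |
|---|---|---|---|
| $P_k$ | $Q_i$, for each $1\le i<k$ | $2i$ | $X_i$ |
| $P_k$ | $Q_{k-1}$ | $2k-1$ | $Y_k$ |
| $Q_k$ | $P_i$, for each $1\le i<k$ | $2i$ | $X_i$ |
| $Q_k$ | $P_k$ | $2k$ | $Z_k$ |

Take one tree with root $P_n$ and one with root $Q_n$.

*The deadlines are feasible.* Send the $k$ child flows of a port $P_k$ in slots $1,3,\dots,2k-1$, in deadline order. Send those of a port $Q_k$ in slots $2,4,\dots,2k$. At every port, the parent flow and the child flows use slots of opposite parity.

*The roots are blocked.* In every schedule that meets the deadlines, the child flows of $P_k$ saturate it in slots $1,3,\dots,2k-1$. Likewise, those of $Q_k$ saturate it in slots $2,4,\dots,2k$.

This follows by induction along $P_1,Q_1,P_2,Q_2,\dots$. Each child is saturated by its own child flows in all slots of the opposite parity before the deadline of its parent flow. Hence the $k$ unit child flows of the parent must fit into the $k$ slots listed. Consequently, a flow between the two roots receives no service before time $2n$.

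*The trees are cheap without deadlines.* Each $X_i$ is a matching, because a port has an $X_i$ child flow only if its index exceeds $i$, and an $X_i$ parent flow only if its index equals $i$. The union of all $Y_k$ is also a matching, and so is the union of all $Z_k$.

Leave slot 1 empty, send these two unions in slots 2 and 3, and send $X_i$ in slot $i+3$. The sum over all classes of completion time divided by deadline is at most
$$r_n=\sum_{d=1}^{2n}\frac3d+\sum_{i=1}^{n-1}\frac{i+3}{2i}=\frac n2+O(\log n).$$

Regard each class as a coflow, and add a unit flow between the roots with deadline $2n$. The horizon is then $2n$. Sending the new flow in slot 1 gives $\sum_js_jC_j/D_j\le r_n+1/(2n)$. This shows that the constant in Thm. 3 is optimal.

### B. Lower bound in Theorem 1

Keep $n$ fixed and let $\min\{N,M\}\to\infty$. Write $S=S_M(N)$, and let $E$ be the least multiple of $(2n)!$ that is at least $2\sqrt S=2N/\sqrt K$. Then $E\sim2\sqrt S$, $E\to\infty$ and $E=o(N)$.

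Cut each class of the two trees with deadline $d$ into $E/d$ identical coflows, in which every flow has volume $d/E$. A slowdown bound $E$ imposes exactly the deadline $d$ on these coflows. The trees use $O_n(1)$ ports and $O_n(E)$ coflows. This leaves $m\sim M$ parallel links and $a\sim N$ coflows.

Let $\sigma=(2n+1)/E$. Give each remaining coflow a flow of volume $\sigma$ on one of the $m$ links, using the links evenly. Also give it a flow of volume $\sigma/a$ between the roots. Its isolation time is $\sigma$, so its deadline is $2n+1$.

For large $N$ and $M$, one has $\sigma\le1$ and $\lceil a/m\rceil\le E$. The private flows then end by time $2n+1$, and the root flows fit in slot $2n+1$. So slowdown $E$ is feasible. No smaller value is feasible, because class $Y_1$ consists of $E$ identical coflows. Hence $E^*=E$, and the blocking property gives
$$\mathrm{OPT}(E^*)\ge2na.$$

Without the constraint, send all root flows during $[0,\sigma]$. Serve each private link one coflow at a time, and use the cheap schedule for the trees. Then
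$$\mathrm{OPT}\le\sigma S_m(a)+Er_n.$$
By (1), $S_m(a)\le S_m(N)=\frac mMS_M(NM/m)\le\frac MmS$. Therefore
$$\Pi_1(N,M)\ge(1-o(1))\,\frac{2n}{n+\frac12+2r_n}\cdot\frac N{\sqrt S}.$$
The first fraction tends to 1 as $n\to\infty$, and $N/\sqrt S=\sqrt K$. ∎

## VIII. Conclusions and discussion

For unweighted batches with a common release time, minimum slowdown can cost a factor of about $\sqrt{\min\{N,M\}}$ in average CCT, and the leading constant is given by Thm. 1. Relaxing the bound to $(1+\varepsilon)E^*$ limits the cost to $1+1/\varepsilon$ on every fabric.

The extremal batches are rigid, and their trees grow exponentially with $n$. They do not contradict the favourable averages observed in [1]. The leading constant remains open when $\beta-1$ is of order $1/\sqrt K$. Release times and unequal port capacities are not treated here.

## Appendix

### Proof of Thm. 3

Discard the coflows due after $b$, and call $C_j$ the *level* of coflow $j$. Let
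$$Y(u)=\sum_{j:\,C_j>u}\frac{s_j}{D_j}.$$
The left side of (2) equals $\int_{\delta^2b}^\infty Y(u)\,du$. Statements about times below are meant up to finitely many exceptions.

**Step 1: a backward schedule.** Let time run backward from $b$, continuing below 0 if needed. At time $t$, consider the coflows with $D_j\ge t$ that still have traffic. Serve the one of highest level alone, at its isolation rates, breaking ties by index.

For $0<t\le b$, the coflows with $D_j<t$ are still untouched. By the definition of $b$, they have a schedule that meets their deadlines. However:

> (★) The remainders of the other coflows cannot be added to such a schedule within $[0,t]$.

Otherwise, appending the backward schedule on $[t,b]$ would meet all deadlines. In particular the server never idles, and it occupies an interval $(t_-,b]$ with $t_-<0$.

Let $x(\tau)$ and $d(\tau)$ be the level and the deadline of the coflow served at time $\tau$. The priority rule gives
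$$\tau<t\ \text{ and }\ x(\tau)>x(t)\quad\Longrightarrow\quad d(\tau)<t.\tag{4}$$

For a set of times $A$, define
$$\operatorname{rk}(A)=\min_{v\ge0}\big(v+|A\cap\{x>v\}|\big).$$
Coflows of level at most $v$ have load at most $v$. Hence the traffic sent during $A$ has load at most $\operatorname{rk}(A)$. Put
$$\rho(t)=\operatorname{rk}((t_-,t]),\qquad\lambda(t)=t-\rho(t),\qquad H(t)=\rho(t)-\lambda(t),$$
and $O_t=\{\tau:d(\tau)<t\}$. Lemma 1 on $[0,t]$, together with (★), gives
$$\lambda(t)\le\operatorname{rk}(O_t)\le\rho(t)\qquad(0<t\le b).\tag{5}$$
In particular $H\ge0$.

For a fixed level $u$, call a time *high* if $x>u$ and *low* otherwise. A maximal interval of high times is a *busy period*. Then:

> (★★) Every subinterval of $(0,b]$ contains at most $2u$ more low time than high time.

To see this, it suffices to consider an interval $(p,t]$ that begins with low time. Let $h$ be its high time. During this interval, the schedule in (★) carries only coflows with $p<D_j<t$. Consider these coflows together with the remainders in (★). By (4), all their traffic of level above $u$ is served by the backward schedule within $(p,t]$. Their joint load is thus at most $u+h$. Lemma 1 and (★) give $t-p\le2(u+h)$, which is (★★).

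**Step 2: rising and flat times.** The function $\rho$ is piecewise linear with slopes 1 and 0. Call the corresponding sets of times $\mathcal R$ and $\mathcal F$. Then $\lambda$ has slope 0 on $\mathcal R$ and slope 1 on $\mathcal F$. Two facts are needed:
$$x\le\rho\ \text{ on }\mathcal F,\qquad\qquad|\mathcal R\cap\{x\le u\}|\le u.\tag{6}$$

At a flat time, some minimizer $v$ in the definition of $\rho(t)$ satisfies $v\ge x(t)$. Since $\rho(t)\ge v$, the first fact follows.

At a rising time, every minimizer satisfies $v<x(t)$. If also $x(t)\le u$, then
$$\min_{0\le v\le u}\big(v+|\{\tau\le t:v<x(\tau)\le u\}|\big)$$
has the same minimizers, and so it also has slope 1. This function of $t$ is nondecreasing and lies in $[0,u]$. The second fact follows.

If $\lambda(b)\le0$, then $Y(u)\ge(\rho(b)-u)/b\ge1-u/b$, which implies (2). Assume from now on that $\lambda(b)>0$. Since $\lambda(0)<0$, there is a last time $b_0>0$ with $\lambda(b_0)=0$.

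**Step 3: a lower bound at each level.** Fix $u>0$. If $t$ lies in a busy period, let $e(t)$ and $\bar d(t)$ be its left and right ends. At low times, let both equal $t$. Take $\bar d$ right-continuous, with $\bar d(b)=b$. By (4), every high time $\tau$ has $d(\tau)\le\bar d(\tau)$. Define
$$G_u(t)=|\mathcal R\cap\{x>u\}\cap(t_-,e(t)]|+|O_t\cap(e(t),t]|.$$

Apply the identity $1/d=1/b+\int_d^bt^{-2}\,dt$ to both $d(\tau)$ and $\bar d(\tau)$. With $\mathcal F_u=\mathcal F\cap\{x>u\}$, this gives
$$Y(u)=\int_{x>u}\frac{d\tau}{d(\tau)}=\int_{\mathcal F_u}\frac{d\tau}{\bar d(\tau)}+\frac{|\mathcal R\cap\{x>u\}|}b+\int_0^b\frac{G_u(t)}{t^2}\,dt.\tag{7}$$

By (6), the middle term is at least $(\rho(b)-u)_+/b$. Moreover,
$$G_u(t)\ge\max\big\{0,\ \ \rho(e(t))-u,\ \ \lambda(t)-u,\ \ \rho(t)-\max\{u,x(t)\}\big\}.\tag{8}$$

The second bound in (8) follows from (6). The third follows from (5), (6) and
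$$\operatorname{rk}(O_t)\le\rho(e(t))+|O_t\cap(e(t),t]|.$$
For the fourth, (4) shows that $G_u(t)$ counts every rising time before $t$ whose level exceeds $\max\{u,x(t)\}$. Then (6) applies.

Since $x\le\rho$ at flat times, (8) yields
$$G_u\ge(\rho-u)_+-\min\{H,(x-u)_+\}\qquad\text{on }\mathcal F.\tag{9}$$

**Step 4: the correction term.** Fix a flat time after $b_0$, and put $g=\min\{H,x\}$. Then $t\ge2\lambda+g$ and $g\ge(x-\lambda)_+$. Therefore
$$\frac1{t^2}\int_0^\infty\min\{H,(x-u)_+\}\,du\le\frac{g(2x-g)}{2(2\lambda+g)^2}.$$
As a function of $g$, the right side increases up to $g=2\lambda x/(2\lambda+x)$ and then decreases. On the allowed range its maximum is
$$\frac{x^2}{8\lambda(\lambda+x)}\ \text{ if }x\le2\lambda,\qquad\frac{x-\lambda}{2(x+\lambda)}\ \text{ if }x\ge2\lambda.$$
Differentiating this maximum in $x$ shows that
$$\frac1{t^2}\int_0^\infty\min\{H,(x-u)_+\}\,du\le\int_0^x\frac{\psi(\lambda/u)}u\,du,\tag{10}$$
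where
$$\psi(z)=\frac z{(1+z)^2}\ \text{ for }z\le\tfrac12,\qquad\psi(z)=\frac{2z+1}{8z(1+z)^2}\ \text{ for }z\ge\tfrac12.$$

Note that $\psi\le2/9$ and $(1+z)^2\psi(z)\le1/2$. Write $\Psi(z)=\int_z^\infty\psi$. Then
$$\Psi(z)=\tfrac18\Big(\ln\big(1+\tfrac1z\big)+\tfrac1{1+z}\Big)\ \text{ for }z\ge\tfrac12,\qquad\Psi(0)<0.293.$$

The next lemma shows that the unused parts of (7) pay for the correction, level by level. In the lemma and in Step 5, all time integrals are restricted to $(b_0,b)$.

**Lemma 2.** *For every $u>0$,*
$$\int_{\mathcal F_u}\frac{dt}{\bar d}+\int_{\mathcal R}\frac{G_u-(\lambda-u)_+}{t^2}\,dt+\frac{H(b)}{2b}\mathbf 1_{\{u\le b/2\}}\ \ge\ \int_{\mathcal F_u}\frac{\psi(\lambda/u)}u\,dt.\tag{11}$$

**Step 5: integration over levels.** By (7), (9) and (11), $Y(u)\ge y(u)$, where
$$\begin{aligned}y(u)={}&\frac{(\rho(b)-u)_+}b+\int_{\mathcal R}\frac{(\lambda-u)_+}{t^2}\,dt+\int_{\mathcal F}\frac{(\rho-u)_+}{t^2}\,dt-\frac{H(b)}{2b}\mathbf 1_{\{u\le b/2\}}\\&+\int_{\mathcal F_u}\frac{\psi(\lambda/u)}u\,dt-\int_{\mathcal F}\frac{\min\{H,(x-u)_+\}}{t^2}\,dt.\end{aligned}$$

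By (10), the second line has a nonnegative integral over $u$. The derivative of $\lambda\rho/(2t)$ is $\lambda^2/(2t^2)$ on $\mathcal R$ and $\rho^2/(2t^2)$ on $\mathcal F$. Hence
$$\int_0^\infty y(u)\,du\ge\frac{\rho(b)^2}{2b}+\frac{\lambda(b)\rho(b)}{2b}-\frac{H(b)}4=\frac b4 .$$

Finally, $0\le\lambda\le\rho\le t$ on $(b_0,b)$, and $\lambda$ has slope 1 on $\mathcal F$. Thus $y(u)\le1+\ln(b/u)+\Psi(0)$ for $u\le b$. For $\delta>0$, the levels below $\delta^2b$ therefore contribute at most
$$\delta^2b\,\big(2.3+2\ln(1/\delta)\big)\le3\delta b.$$
This proves (2). ∎

### Proof of Lemma 2

Rescale time so that $u=1$. All integrands in (11) are nonnegative. Let $t^*$ be the largest $t\in[b_0,b]$ such that
$$\bar d(t)\ge\max\{4.5,\ (\lambda(t)+1)^2\}.$$
These times form a closed set, because $\bar d$ is nondecreasing and right-continuous. If the set is empty, the two pointwise bounds on $\psi$ give $\psi(\lambda)\le1/\bar d$ everywhere, and (11) follows.

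Otherwise, put $D=\bar d(t^*)\ge4.5$ and $\kappa=\sqrt D-1>1$. Then $\lambda(t^*)\le\kappa$. For $t>t^*$ one has $D\le\bar d(t)<(\lambda(t)+1)^2$, and so
$$\lambda(t)>\kappa,\qquad\psi(\lambda(t))\,\bar d(t)\le\frac{2\kappa+1}{8\kappa}.\tag{12}$$

Let $\Gamma(t)$ be the left side of (11) with its integrals restricted to $(t,b)$. The first goal is to prove
$$\Gamma(t^*)\ge\Phi(D):=\frac{D^2}{2(D+1)^2}\ln\frac{2(D-\kappa)}{D+2}.\tag{13}$$

**A potential.** Let $\xi(t)$ be the largest excess of low time over high time among the intervals $(t,s]$ with $t\le s\le b$. By (★★), $0\le\xi\le2$. Define
$$P(t)=\frac12\ln\frac{2\rho(t)}{t+\xi(t)},\qquad\alpha=(1+1/D)^2.$$
Then $P(b)\le H(b)/(2b)=\Gamma(b)$. Going backward through low times, $t+\xi$ is constant, so $P$ does not increase.

Now consider a busy period $(p,q]$ with $p\ge D$. Let $f$ and $r$ be its flat and rising lengths, so that $q=p+f+r$. Put
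$$h=H(p),\qquad\theta=p/\rho(p)\in[1,2],\qquad c=\xi(q)-\xi(p)\in[0,\min\{2,f+r\}].$$
Since $\rho(q)=\rho(p)+r$,
$$P(p)-P(q)\le\frac12\ln\frac{q+c}{p+\theta r}.\tag{14}$$

Within the period $\lambda>1$, so (8) gives
$$G_1-(\lambda-1)_+\ge(\rho(p)-\lambda(q))_+=(h-f)_+.$$
The integral of $t^{-2}$ over its rising times is at least $r/(q(p+f))$. Therefore
$$\Gamma(p)-\Gamma(q)\ge\frac fq+\frac{r(h-f)_+}{q(p+f)}.\tag{15}$$
The next two cases show that $P(p)-P(q)\le\alpha(\Gamma(p)-\Gamma(q))$.

*Case $f\ge2$.* By (5), $f\le\lambda(q)\le q/2$. The right side of (14) is at most $\frac12\ln\frac{q+2}{q-f}$, which is convex in $f$. It suffices to compare it with $\alpha f/q$ at $f=2$ and at $f=q/2$.

At $f=2$ it is at most $2/(q-2)\le2\alpha/q$, because $q-2\ge D$. At $f=q/2$ it equals $\frac12\ln(2+4/q)<\frac12$, because $q\ge6.5$.

*Case $f<2$.* Put $r'=\min\{r,2-f\}$, so that $c\le f+r'$. Using $\ln z\le z-1$ in (14) gives
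$$P(p)-P(q)\le\frac{f+(1-\theta/2)r'}{p+r}.$$
Here
$$1-\frac\theta2=\frac h{p+h}\le\frac fp+\frac{(h-f)_+}{p+f},\qquad\frac1{p+r}\le\frac{1+f/p}q.$$
So $P(p)-P(q)$ is at most $(1+f/p)(1+r'/p)$ times the right side of (15). This factor is at most $\alpha$, because $f+r'\le2$ and $p\ge D$.

Summing over the low intervals and busy periods in $[D,b]$ gives
$$\alpha\Gamma(D)\ge P(D)\ge\frac12\ln\frac{2(D-\lambda(D))}{D+2}.$$
The interval $(t^*,D)$ is high, and $D-\lambda(D)\ge D/2$. Hence
$$\Gamma(t^*)-\Gamma(D)\ge\frac{\lambda(D)-\lambda(t^*)}D\ge\frac12\ln\frac{D-\lambda(t^*)}{D-\lambda(D)}.$$
These two inequalities and $\lambda(t^*)\le\kappa$ prove (13).

**Comparison of the two sides.** By (12), the part of the right side of (11) after $t^*$ is at most $\Psi(\kappa)$. It is also at most $\frac{2\kappa+1}{8\kappa}\Gamma(t^*)$. So $\Gamma(t^*)$ exceeds that part by at least
$$\gamma(D)=\max\Big\{\Phi(D)-\Psi(\kappa),\ \frac{6\kappa-1}{8\kappa}\Phi(D)\Big\}.$$
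Before $t^*$ one has $\bar d\le D$. There the right side of (11) exceeds the left side by at most
$$\Lambda(D)=\int_0^\infty\big(\psi(z)-1/D\big)_+\,dz.$$

It remains to check that $\gamma(D)\ge\Lambda(D)$ for $D\ge4.5$. Both functions are nondecreasing. For $\gamma$, this follows from $\frac{D-\kappa}{D+2}=1-\frac{\sqrt D+1}{D+2}$ and $\Phi(4.5)>0$.

The function $\Lambda$ is evaluated between the two roots of $\psi=1/D$, using the formula for $\Psi$ and the antiderivative $\ln(1+z)-z/(1+z)$ on $[0,\frac12]$. The table gives values rounded in the safe direction.

| $D$ | $D'$ | $\gamma(D)\ge$ | $\Lambda(D')\le$ |
|---|---|---|---|
| 4.5 | 5.5 | 0.008 | 0.007 |
| 5.5 | 7 | 0.024 | 0.022 |
| 7 | 9 | 0.044 | 0.042 |
| 9 | 12 | 0.067 | 0.065 |
| 12 | 16 | 0.092 | 0.089 |
| 16 | 22 | 0.115 | 0.113 |
| 22 | 30 | 0.138 | 0.135 |
| 30 | 50 | 0.170 | 0.167 |
| 50 | 130 | 0.215 | 0.211 |
| 130 | 400 | 0.270 | 0.245 |
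| 400 | $\infty$ | 0.305 | 0.293 |

By monotonicity, each row proves the inequality on $[D,D')$. ∎

### Proof of Thm. 2

Put $\sigma=1-1/\beta$. Run a schedule of slowdown $E^*$ at speed $1/\beta$, in parallel with an optimal schedule at speed $\sigma$. This gives $\Pi_\beta\le1/\sigma$. Also $\Pi_\beta\le\Pi_1=O(\sqrt K)$.

For the lower bound, take $m$ parallel links and an integer $E\ge3/\sigma$. Let $t_0=\sigma/\beta$ and $t_i=t_{i-1}E/(E-1)$, up to the first index $k$ with $t_k\ge1/\beta$. Then $t_k\le2$ and $k\le1+E\ln(1/\sigma)$. The batch consists of two kinds of coflows.

- *Wide coflows* have equal flows on all $m$ links. There are $E$ of them with isolation time $t_0/E$, and one with isolation time $t_i/E=t_i-t_{i-1}$ for each $1\le i\le k$.
- *Narrow coflows* are single flows of volume $\sigma$, one on each link.

Serving the wide coflows in this order, and then the narrow ones, gives slowdown $E$. The first $E$ wide coflows exclude any smaller value, so $E^*=E$.

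Under slowdown $\beta E$, each link carries wide traffic of volume at least $t_i$ by time $\beta t_i$. A narrow coflow ends at some time $\tau\ge\sigma=\beta t_0$. Either $\tau\ge\beta t_k\ge1$, or
$$\tau\ge\sigma+(1-1/E)\,\tau/\beta.$$
In both cases $\tau\ge(1+1/(\sigma E))^{-1}$.

There are at most $2E/\sigma$ wide coflows. Serving the narrow ones first therefore costs at most
$$m\sigma+\sigma\cdot\frac{2E}\sigma+Et_k\le m\sigma+4E.$$
Hence
$$\frac{\mathrm{OPT}(\beta E^*)}{\mathrm{OPT}}\ge\frac m{(1+1/(\sigma E))(m\sigma+4E)}.$$
Letting $m\to\infty$ and then $E\to\infty$ gives the supremum $1/\sigma$.

Now choose $E=\lceil3/\sigma\rceil$ and $m=\lceil\sigma^{-2}\rceil$. The ratio is at least $1/(23\sigma)$, and the batch has at most $10/\sigma^2$ coflows and at most as many links. This proves the second statement when $\min\{N,M\}\ge10/\sigma^2$.

If $10<\min\{N,M\}<10/\sigma^2$, increase $\beta$ until $\min\{N,M\}=10/\sigma^2$. The price is nonincreasing in $\beta$, so the same batch gives $\Omega(\sqrt K)$. If $\min\{N,M\}\le10$, the bound $\Pi_\beta\ge1$ suffices. ∎
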